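# The exact complexity of two-stage minmax regret shortest path and selection problems under interval uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with two-stage combinatorial problems with interval second-stage costs and the minmax regret criterion. Goerigk, Kasperski and Zieliński proved that two variants of the shortest path problem are weakly NP-hard in this model. It is shown here that one variant is strongly $\Sigma_3^p$-complete and the other is strongly $\Sigma_2^p$-complete. Unless P = NP, neither can be approximated even within an exponential factor. In acyclic networks the first variant becomes $\Delta_2^p$-complete. The open case of the selection problem is also settled: it is strongly NP-hard and admits a polynomial time approximation scheme.

## 1 Introduction

Let $\mathcal X$ be a family of feasible subsets of $[n]=\{1,\dots,n\}$. For nonnegative costs $c$, the deterministic combinatorial optimization problem is
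$$\min_{S\in\mathcal X}c(S),\qquad c(S)=\sum_{i\in S}c_i. \tag{$\mathcal P$}$$
If each cost is only known to lie in an interval, one may seek a solution whose largest possible excess over the optimum is smallest. This single-stage minmax regret problem is NP-hard for shortest paths [3] and polynomially solvable for selection [2]. It has a 2-approximation algorithm whenever $\mathcal P$ is polynomially solvable [14], and recent lower bounds can be found in [15]. Its $\Sigma_2^p$-completeness is known for large classes of NP-hard problems $\mathcal P$ [10, 11].

Goerigk, Kasperski and Zieliński [8] introduced the two-stage version TStR $\mathcal P$. Here part of a solution is bought at known costs, and the rest is bought after the uncertain costs are revealed. For the shortest path problem they considered two feasible families: $\mathcal X_P$, the simple $s$–$t$ paths, and $\overline{\mathcal X}_P$, the arc sets containing an $s$–$t$ path. Their main complexity result [8, Theorem 1] is that both variants are NP-hard. The reduction is from Partition, so it excludes neither pseudopolynomial algorithms nor approximation schemes. They left open the approximability of the model and the complexity of TStR Selection. We know of no later progress on these questions.

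Higher levels of the polynomial hierarchy have appeared in related models. Two-stage minmax versions of several NP-hard problems are $\Sigma_3^p$-complete under discrete budgeted uncertainty [9], and a bilevel shortest path problem is $\Sigma_2^p$-complete [12]. The closest result is due to Jackiewicz, Kasperski and Zieliński [13], who proved that the recoverable robust shortest path problem is $\Sigma_3^p$-hard. Their reduction uses an uncertainty budget and a recovery constraint, neither of which is available here.

In this paper we obtain the following classification, in which $Z(X)$ is the maximum regret of a first-stage solution $X$ and $Z^*$ is its minimum.

| Problem | Is $Z^*\le R$? | Is $Z(X)\le R$? | Approximation, if P ≠ NP |
|---|---|---|---|
| $\mathcal X_P$, general networks | strongly $\Sigma_3^p$-complete | strongly $\Pi_2^p$-complete | no finite ratio |
| $\overline{\mathcal X}_P$, general or acyclic | strongly $\Sigma_2^p$-complete | strongly coNP-complete | no ratio $2^{\mathrm{poly}(n)}$ |
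| $\mathcal X_P$, acyclic | $\Delta_2^p$-complete | strongly coNP-complete | open |
| Selection | strongly NP-complete | polynomial [8] | PTAS, no FPTAS |

Thus the variant with $\mathcal X_P$ is the harder one in general networks and the easier one in acyclic networks, unless the polynomial hierarchy collapses.

Section 2 recalls the model. Section 3 treats the shortest path problem and Section 4 the selection problem. Section 5 lists the remaining questions.

## 2 Problem formulation

Each element $i\in[n]$ has a first-stage cost $C_i$ and a second-stage cost interval $[\underline c_i,\overline c_i]$. All data are nonnegative integers. A *scenario* is a vector $c\in\mathcal U=\prod_i[\underline c_i,\overline c_i]$. A *first-stage solution* is a subset $X$ of some member of $\mathcal X$. Write $\hat c_i=\min\{C_i,c_i\}$ and define
$$\mathrm{Inc}(X,c)=C(X)+\min_{S\in\mathcal X,\ S\supseteq X}c(S\setminus X),\qquad \mathrm{Opt}(c)=\min_{S\in\mathcal X}\hat c(S).$$
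The *regret* of $X$ under $c$ is $\mathrm{Inc}(X,c)-\mathrm{Opt}(c)$. The problem under study is
$$Z^*=\min_X Z(X),\qquad Z(X)=\max_{c\in\mathcal U}\big(\mathrm{Inc}(X,c)-\mathrm{Opt}(c)\big). \tag{TStR $\mathcal P$}$$
Completeness statements about TStR $\mathcal P$ refer to the question whether $Z^*\le R$. The *evaluation problem* asks whether $Z(X)\le R$ for a given $X$. Hardness is *strong* if it holds for polynomially bounded costs. Recall that $\Delta_2^p=\mathrm P^{\mathrm{NP}}$.

Let $c_W$ be the scenario with lower bounds on $W$ and upper bounds elsewhere. We use the following known fact.

**Proposition 1** ([8, Section 3]). *For each first-stage solution $X$,*
$$Z(X)=\max\{\mathrm{Inc}(X,c_W)-C(U)-\underline c(W):\ U\cap W=\emptyset,\ U\cup W\in\mathcal X\}.$$
*Moreover, $Z(X)$ is attained at an extreme scenario, that is, one in $\prod_i\{\underline c_i,\overline c_i\}$.*

## 3 The shortest path problem

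In this section the elements are the arcs of a directed network $G=(V,A)$ with terminals $s$ and $t$.

We first describe a device used in the next proof. A *link* is a two-arc path whose middle node has no other incident arcs. Its first arc has first-stage cost $M$ and interval $[0,M]$. Its second arc has first-stage cost $0$ and interval $[M,M]$. If the first arc turns out to cost $0$, the link is free in hindsight. Under $\mathcal X_P$, however, a decision maker cannot safely use it. The second arc is cheap only if bought in advance, and buying it forces the later purchase of the first arc, possibly at cost $M$.

We also need the following form of the construction of Fortune, Hopcroft and Wyllie [6]. All CNF formulas are assumed to have at least one clause and no empty clause.

**Lemma 1.** *Let $\varphi$ be a CNF formula and let $\eta_1,\dots,\eta_k$, $k\ge0$, be some of its variables. One can build in polynomial time a digraph $H$, with distinct terminals $s_1,t_1,s_2,t_2$ and a separate arc $e_\ell$ for each literal $\ell$, having the following properties.*

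*(a) If $P_1$ and $P_2$ are node-disjoint simple $s_1$–$t_1$ and $s_2$–$t_2$ paths, then $P_1$ contains no arc $e_\ell$, and the literals $\ell$ with $e_\ell\in P_2$ are exactly the true literals of a satisfying assignment. Every satisfying assignment arises from such a pair of paths.*

*(b) No arc leaves $t_1$, and $t_2$ is reachable from $s_2$.*

*(c) There are nodes $o_0,\dots,o_k=t_2$ such that, for $i\in[k]$, the only arcs leaving $o_{i-1}$ are $e_\ell=(o_{i-1},h_\ell)$, $\ell\in\{\eta_i,\neg\eta_i\}$. Each $h_\ell$ is a nonterminal node with indegree and outdegree one.*

*Proof.* The construction is given in the Appendix. ∎

**Theorem 1.** *TStR Shortest Path with $\mathcal X_P$ is strongly $\Sigma_3^p$-complete.*

*Proof.* By Proposition 1, $Z^*\le R$ holds if and only if there is $X$ such that, for every extreme $c$, some simple $s$–$t$ path $P\supseteq X$ satisfies $C(X)+c(P\setminus X)\le\mathrm{Opt}(c)+R$. Since $\mathrm{Opt}(c)$ is a shortest path length, the problem is in $\Sigma_3^p$.

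For hardness, consider the $\Sigma_3^p$-complete problem of deciding $\exists\xi\,\forall\eta\,\exists\zeta\ \varphi(\xi,\eta,\zeta)$, where $\xi,\eta,\zeta$ are blocks of Boolean variables and $\varphi$ is in CNF [17]. Let $\eta=(\eta_1,\dots,\eta_k)$ and put
$$R=k(k+1),\qquad M=3R+2.$$
Take $H$ from Lemma 1 and set $t=t_2$. As in [13], join the two terminal pairs by an arc $(t_1,s_2)$. Then add:

- nodes $s$ and $s'$, the *gate* $g=(s,s')$, the arc $(s',s_1)$, and the *emergency arc* $(s,t_1)$;
- a link from $s'$ to $o_0$;
- a link from $h_\ell$ to $o_i$ for each $i\in[k]$ and $\ell\in\{\eta_i,\neg\eta_i\}$.

The *toll arcs* are $(s',s_1)$ and the arcs of $H$ leaving the nodes $h_\ell$ of Lemma 1(c). Links have the costs described above, and the other costs are as follows.

| Arc | First-stage cost | Interval |
|---|---|---|
| $(t_1,s_2)$, and $e_\ell$ for literals of $\xi$ | $0$ | $[M,M]$ |
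| $e_\ell$ for literals of $\eta$ | $M$ | $[0,1]$ |
| gate | $M$ | $[0,M]$ |
| emergency arc | $M$ | $[R+1,R+1]$ |
| toll arcs | $M$ | $[k,k]$ |
| remaining arcs | $M$ | $[0,0]$ |

A simple $s_2$–$t$ path in $H$ uses at most $k$ arcs $e_\ell$ of the block $\eta$ and at most $k$ toll arcs. Hence its $\hat c$-length is at most $R$ under every scenario. We prove three claims.

1. *If the quantified formula is true, then $Z^*\le R$.*

   Fix a winning assignment of $\xi$. Let $X$ consist of $(t_1,s_2)$ and the arcs $e_\ell$ of the true literals of $\xi$. For each assignment of $\eta$, choose a satisfying $\zeta$ and let $P_1^\eta,P_2^\eta$ be the paths from Lemma 1(a). The path $P_2^\eta$ contains $X\setminus\{(t_1,s_2)\}$, and neither path contains any other arc with interval $[M,M]$.

   Fix a scenario $c$ and a shortest simple $s$–$t$ path $Q$ with respect to $\hat c$. If $Q$ starts with the emergency arc, then $\mathrm{Opt}(c)\ge R+1$. Completing $X$ by the emergency arc and any $P_2^\eta$ costs at most $2R+1$, so the regret is at most $R$.

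   Otherwise $Q$ starts with $g$. For any $\eta$, we can complete $X$ to the simple path formed by $g$, $(s',s_1)$, $P_1^\eta$, $(t_1,s_2)$ and $P_2^\eta$. This path has exactly $k+1$ toll arcs, so
   $$\mathrm{Inc}(X,c)\le c_g+R+\sum_{\ell\text{ true in }\eta}c_{e_\ell}. \tag{1}$$
   If $Q$ contains a toll arc, then $\mathrm{Opt}(c)\ge c_g+k$, while the sum in (1) is at most $k$. If $Q$ contains no toll arc, then by Lemma 1(c) it alternates, after $s'$, between links and arcs $e_\ell$. It thereby selects an assignment of $\eta$, for which $\mathrm{Opt}(c)\ge c_g+\sum_{\ell\text{ true in }\eta}c_{e_\ell}$. In both cases (1) bounds the regret by $R$.

2. *If $Z(X)\le R$, then $X$ consists of $(t_1,s_2)$ and some arcs $e_\ell$ of the block $\xi$.*

   By Lemma 1(b), $\mathrm{Opt}(\overline c)\le 2R+1$. Hence $\mathrm{Inc}(X,\overline c)\le3R+1<M$. So all arcs of $X$ have first-stage cost $0$, and $X$ lies on a simple path avoiding the gate and the first arcs of all links. Such a path avoids the links entirely. It starts with the emergency arc and continues with $(t_1,s_2)$. The latter arc has second-stage cost $M$, so it belongs to $X$.

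3. *If $Z(X)\le R$, then the quantified formula is true.*

   Fix an assignment of $\eta$. Let $c$ give cost $1$ to the arcs $e_\ell$ of its false literals, and lower bounds to all other arcs. The route through the links shows that $\mathrm{Opt}(c)=0$. Hence some simple path $P\supseteq X$ satisfies $c(P\setminus X)\le R$.

   The path $P$ avoids the emergency arc. By Claim 2 it avoids the links and contains $(t_1,s_2)$. It therefore contains node-disjoint $s_1$–$t_1$ and $s_2$–$t_2$ paths of $H$, which define a satisfying assignment by Lemma 1(a).

   The $k+1$ toll arcs of $P$ already cost $R$, so this assignment agrees with the chosen $\eta$. An arc $e_\ell$ of the block $\xi$ lies on $P$ if and only if it is in $X$, because its second-stage cost exceeds $R$. Thus the values of $\xi$ are determined by $X$ and do not depend on $\eta$.

All costs are $O(k^2+1)$, which completes the proof. ∎

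**Corollary 1.** *With $\mathcal X_P$, the evaluation problem is strongly $\Pi_2^p$-complete. Unless P = NP, TStR Shortest Path with $\mathcal X_P$ has no polynomial approximation algorithm with any finite ratio, even if all cost data are in $\{0,1,2\}$.*

*Proof.* Membership in $\Pi_2^p$ follows as in Theorem 1. If the block $\xi$ is empty, then Claims 1–3 show that $Z(\{(t_1,s_2)\})\le R$ if and only if $\forall\eta\,\exists\zeta\ \varphi$.

If instead $\eta$ and $\zeta$ are empty, then $R=0$ and $M=2$. For a satisfiable $\varphi$, an approximation algorithm must return $X$ with $Z(X)=0$. By Claim 3, a satisfying assignment can be read from $X$, and it can then be checked in polynomial time. ∎

We turn to $\overline{\mathcal X}_P$. Here $\mathrm{Inc}(X,c)-C(X)$ is the shortest path length when the arcs of $X$ are free. Bought arcs need not be used, so a different construction is required. Its shortcut arcs make it hard to decide whether a particular arc is ever needed. An analogous hardness result for critical activities was proved by Chanas and Zieliński [4].

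**Theorem 2.** *TStR Shortest Path with $\overline{\mathcal X}_P$ is strongly $\Sigma_2^p$-complete, even in acyclic networks.*

*Proof.* Both Inc and Opt are computable in polynomial time, so Proposition 1 gives membership in $\Sigma_2^p$.

Consider the following $\Sigma_2^p$-complete problem [17]. We are given a CNF formula $\varphi$ with variables $\xi_1,\dots,\xi_q$ and $m$ clauses, and an integer $k\le q$. We ask whether some assignment $\sigma$ of $\xi_1,\dots,\xi_k$ has no satisfying extension.

The construction has an integer parameter $\beta\ge1$. This theorem uses $\beta=1$, and other values will be needed in Corollary 2. Put
$$K=k+1,\qquad R=k(K+1),\qquad M=R+K+\beta.$$
An arc of *type* $(C,u)$ has first-stage cost $C$ and interval $[0,u]$. *Gates* have type $(M,M)$ and *free arcs* have type $(M,0)$. Start with nodes $s=v_0,\dots,v_q$ and $w_0,\dots,w_m=t$, and add the following.

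- For each literal $\ell$ of $\xi_i$, add a node $a_\ell$ and a gate $(v_{i-1},a_\ell)$. If $i>k$, add a free arc $(a_\ell,v_i)$.
- For each $i\le k$, add a node $a_i^*$ and a gate $(v_{i-1},a_i^*)$. For both literals $\ell$ of $\xi_i$, add a node $g_\ell$, free arcs $(a_\ell,g_\ell)$ and $(a_i^*,g_\ell)$, an *option arc* $f_\ell=(g_\ell,v_i)$ of type $(K,M)$, and a *bypass* $(a_\ell,v_i)$ of type $(M,K+1)$.
- Add the *bridge* $(v_q,w_0)$ of type $(K,K+\beta)$.
- For each literal $\ell$ of clause $j$, add a node $b_{j\ell}$, a free arc $(w_{j-1},b_{j\ell})$, a gate $(b_{j\ell},w_j)$, and a free *shortcut* $(a_{\neg\ell},b_{j\ell})$.

The network is acyclic. For an assignment $\sigma$, let $X_\sigma$ consist of the $k$ option arcs of the literals that are **false** under $\sigma$. Then $C(X_\sigma)=kK$. We prove three claims.

1. *If $\sigma$ has a satisfying extension, then $Z(X_\sigma)\ge R+\beta$.*

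   Give cost $0$ to the gates entering $a_\ell$ or leaving $b_{j\ell}$, for all literals $\ell$ true under the extension. Put all other costs at their upper bounds. A path through true literals, option arcs and the bridge gives $\mathrm{Opt}(c)\le(k+1)K$.

   Consider a path that uses no gate of cost $M$ and no option arc outside $X_\sigma$. It cannot use a shortcut, since one of the two gates adjacent to any shortcut costs $M$. So it uses $k$ bypasses and the bridge, which cost $k(K+1)+K+\beta=M$. Thus every completion of $X_\sigma$ costs at least $M$, and the regret is at least $M-K=R+\beta$.

2. *If $\sigma$ has no satisfying extension, and $\beta=1$ or $k=0$, then $Z(X_\sigma)\le R$.*

   Fix $c$ and a shortest path $Q$ with respect to $\hat c$. It suffices to find an $s$–$t$ path $Q'$ with $c(Q'\setminus X_\sigma)\le\hat c(Q)+k$. The costs $c$ and $\hat c$ differ only on the option arcs and the bridge.

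   Suppose $Q$ uses an option arc $f_\ell\notin X_\sigma$ with $c_{f_\ell}>K$. If $Q$ enters $g_\ell$ from $a_i^*$, reroute it through $f_{\neg\ell}\in X_\sigma$ at no cost. If it enters from $a_\ell$, use the bypass, whose cost is at most $\hat c_{f_\ell}+1$. Let $Q'$ be the path obtained after all these changes.

   The bridge contributes an excess of at most $\beta$. Hence the total excess over $\hat c(Q)$ can be greater than $k$ only if $Q$ uses the bridge and visits $a_\ell$ for all $k$ literals true under $\sigma$. In that case the nodes $a_\ell$ on $Q'$ describe a full assignment extending $\sigma$. Some clause $j$ is false under it, so $Q'$ visits both $b_{j\ell}$ and $a_{\neg\ell}$ for some $\ell$. Taking the shortcut between these nodes removes the bridge and leaves an excess of at most $k$.

3. *If $Z(X)\le R$, then $X=X_\sigma$ for some $\sigma$.*

   The zero scenario gives $C(X)\le R<(k+1)K$, so $|X|\le k$. Suppose that $X$ contains neither option arc of some $\xi_i$, $i\le k$. Give cost $M$ to these two arcs and to the gates entering $a_\ell$ for all literals of $\xi_1,\dots,\xi_k$. Give cost $0$ to all other arcs. Then $\mathrm{Opt}(c)\le K$ and $\mathrm{Inc}(X,c)\ge M$, so $Z(X)\ge M-K>R$, a contradiction.

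For $\beta=1$ the costs are polynomially bounded, and $Z^*\le R$ holds exactly for the yes-instances. ∎

**Corollary 2.** *The following statements hold in acyclic networks.*

*(a) For both variants the evaluation problem is strongly coNP-complete. Deciding whether $Z^*=0$ is coNP-hard, even for cost data in $\{0,1,2\}$.*

*(b) Unless P = NP, TStR Shortest Path with $\overline{\mathcal X}_P$ is not approximable within $2^{|A|^d}$ for any fixed positive integer $d$.*

*Proof.* Take $k=0$ in the last construction, so that $K=1$, $R=0$ and $M=1+\beta$. By Claims 1 and 2, $Z(\emptyset)=0$ if $\varphi$ is unsatisfiable, and $Z(\emptyset)\ge\beta$ otherwise. The value $Z(\emptyset)$ is the same in both variants. In both, the zero scenario gives $Z(X)\ge1$ for $X\ne\emptyset$.

With $\beta=1$ this proves the hardness in (a). Membership in coNP follows from Proposition 1, since Inc is computable in polynomial time in acyclic networks (for $\mathcal X_P$, see (2) below).

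For (b), note that the graph does not depend on $\beta$, and set $\beta=2^{|A|^d}+1$. Buying only the bridge has maximum regret at most $1$, because $c=\hat c$ on all other arcs. Hence an algorithm with ratio $2^{|A|^d}$ returns $\emptyset$ if and only if $\varphi$ is unsatisfiable. ∎

The next theorem shows that cycles are necessary in Theorem 1, unless the polynomial hierarchy collapses.

**Theorem 3.** *TStR Shortest Path with $\mathcal X_P$ is $\Delta_2^p$-complete in acyclic networks. Hardness holds already for series-parallel networks.*

*Proof.* We first prove membership. Delete the nodes lying on no $s$–$t$ path and number the others topologically. A first-stage solution has the form $X=\{(b_0,a_1),\dots,(b_{r-1},a_r)\}$, where $s=a_0\le b_0<a_1\le\dots\le b_r=t$ and each $b_j$ is reachable from $a_j$. Call the node intervals $[a_j,b_j]$ *blocks*. Writing $d_c$ for distance under $c$, we have
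$$\mathrm{Inc}(X,c)=C(X)+\sum_{j=0}^r d_c(a_j,b_j). \tag{2}$$
The $j$th distance depends only on the arcs with both ends in the $j$th block.

For nodes $a\le a'\le b'\le b$, with $b$ reachable from $a$ and $b'$ reachable from $a'$, define
$$\Lambda(a,b,a',b')=\max\{d_{c_W}(a,b)-d_{\overline c}(a,b)-C(U)-\underline c(W)\}.$$
The maximum is over all partitions $(U,W)$ of the arc set of an $a'$–$b'$ path. These $O(|V|^4)$ integers do not depend on $X$. Each can be computed by binary search with an NP oracle.

Given $X$, build an auxiliary acyclic network. Split every node lying in a block into an entry copy and an exit copy. Within block $j$, join the entry copy of $a'$ to the exit copy of $b'$ by an arc of length $\Lambda(a_j,b_j,a',b')$, whenever this number is defined. Keep each original arc $e$ that is not inside a block, with length $-\min\{C_e,\underline c_e\}$. Where copies exist, this arc leaves an exit copy and enters an entry copy.

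Every $s$–$t$ path of $G$ meets each block in at most one subpath. By Proposition 1 and (2), $Z(X)-\mathrm{Inc}(X,\overline c)$ is therefore the length of a longest path from the entry copy of $s$ to the exit copy of $t$. So, given the table $\Lambda$, the value $Z(X)$ is computable in polynomial time. One further NP query decides whether $Z^*\le R$.

We now prove hardness. For a list $a$ of positive integers and a positive target $b$, let $\delta(a,b)=\min_I|a(I)-b|$. Note that $\delta(a,b)\le b$. We use three claims. The networks in the last two adapt the Partition gadgets of [8, Theorems 1 and 2].

1. *Deciding whether $\delta(a,b)\le\delta(a',b')$ is $\Delta_2^p$-hard.*

   By [16], it is $\Delta_2^p$-complete to decide whether $\xi_k=1$ in the lexicographically largest satisfying assignment of a Boolean formula $\psi(\xi_1,\dots,\xi_k)$. We may assume that $\psi$ is satisfiable, by additionally allowing the all-zero assignment.

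   For $v\in\{0,1\}$, convert $\psi\wedge(\xi_k=v)$ to 3-CNF using auxiliary variables, and apply the standard reduction to Subset Sum [5, Section 34.5.5]. It gives a target $T$ and a list with one distinguished number per variable. The sets of distinguished numbers occurring in subsets of sum $T$ correspond exactly to the satisfying assignments.

   Multiply all numbers by $2^{k+2}$, add $2^{k-i}$ to the distinguished number of $\xi_i$ for $i\in[k]$, and use the target $2^{k+2}T+2^k$. A subset of original sum $T$ misses the new target by $2^k-\sum_i2^{k-i}\xi_i\le2^k$. Any other subset misses it by at least $3\cdot2^k$. Hence the answer is yes exactly when $\delta$ for $v=1$ is at most $\delta$ for $v=0$.

2. *One can build a series-parallel instance with $Z^*=2S-b+\delta(a,b)$, where $S=\sum_i a_i$.*

   Let $M=4S+2b+1$. Put an arc with first-stage cost $M$ and interval $[2b,M]$ in parallel with a chain of segments, one for each $a_i$. Segment $i$ consists of two parallel two-arc paths. Their first arcs have first-stage cost $0$ and interval $[M,M]$. Their second arcs have first-stage cost $M$ and intervals $[0,3a_i]$ and $[2a_i,2a_i]$, respectively.

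   Unless $X$ consists of exactly one first arc from each segment, $\mathrm{Inc}(X,\overline c)\ge M$. Since $\mathrm{Opt}(\overline c)\le2S$, this gives $Z(X)>2S$.

   Otherwise, let $I$ index the segments in which $X$ chooses the path with interval $[0,3a_i]$. The completion of $X$ is unique, so a worst scenario has upper bounds on this completion and lower bounds elsewhere. Hence
   $$Z(X)=2S+a(I)-\min\{2b,2a(I)\}=2S-b+|a(I)-b|.$$
   The minimum over $I$ is at most $2S$, which proves the claim.

3. *One can build a series-parallel instance with $Z^*=b'-\delta(a',b')$.*

   Put an arc $e$ with first-stage cost $3b'$ and interval $[0,3b']$ in parallel with a path. The path starts with an arc costing $b'$ in both stages. It continues with one arc of first-stage cost $a_i'$ and interval $[0,2a_i']$ for each $i$.

   Every nonempty $X$ has regret at least $b'$ under $\underline c$. Consider $X=\emptyset$ and an extreme scenario, and let $I$ index the uncertain path arcs at their upper bounds. The regret is $0$ if $c_e=0$. Otherwise it equals
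   $$\min\{2b',2a'(I)\}-\min\{2b',a'(I)\}=\max\{0,\ b'-|a'(I)-b'|\}.$$
   Maximizing over $I$ gives the claim.

Join the two instances in series. Both Inc and Opt are additive, and the scenarios of the two parts are chosen independently, so the optimal regrets add. Thus $Z^*\le2S-b+b'$ if and only if $\delta(a,b)\le\delta(a',b')$. ∎

## 4 The selection problem

In this section $\mathcal X=\{S\subseteq[n]:|S|=p\}$, where $p\in[n]$ is part of the input. The first-stage solutions are the sets of at most $p$ items.

### 4.1 Computing the maximum regret

In [8], $Z(X)$ is computed in polynomial time by enumerating the values of a dual variable $\alpha$. We need a version of this description in which all terms are nonnegative.

Put $m_i=\min\{C_i,\underline c_i\}$ and $r(S)=\min\{p,|S|\}$. For a vector $d$, write $\{d\le\tau\}=\{i:d_i\le\tau\}$. Let $0=\tau_0<\dots<\tau_N$ be the distinct values among $0$ and the cost data. Given $X$, define
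$$S_1(\tau)=\{\min\{C,\overline c\}\le\tau\}\cup(X\cap\{m\le\tau\}),$$
$$S_2(\tau)=X\cup\{\overline c\le\tau\},\qquad S_3(\tau)=X\cup\{\underline c\le\tau\},$$
and
$$\mu_X(\tau)=|X\setminus\{m\le\tau\}|+r(S_1(\tau))-r(S_2(\tau)),$$
$$\nu_X(\tau)=|X\setminus\{m\le\tau\}|+r(\{m\le\tau\})-r(S_3(\tau)).$$
Both functions are constant on each $[\tau_j,\tau_{j+1})$ and vanish for $\tau\ge\tau_N$. They are nonnegative, because $S_2(\tau)\setminus S_1(\tau)$ and $S_3(\tau)\setminus\{m\le\tau\}$ are contained in $X\setminus\{m\le\tau\}$. Let
$$\Phi_j(X)=\int_0^{\tau_j}\mu_X(\tau)\,d\tau,\qquad \Psi_j(X)=\sum_{i\in X}(C_i-m_i)+\int_{\tau_j}^\infty\nu_X(\tau)\,d\tau.$$
These quantities are nonnegative, $\Phi_j$ is nondecreasing in $j$, and $\Psi_j$ is nonincreasing in $j$.

**Lemma 2.** *For $\alpha\ge0$, let $c_i^\alpha=\underline c_i$ if $i\in X$, and let $c_i^\alpha$ be the point of $[\underline c_i,\overline c_i]$ closest to $\alpha$ otherwise. Some $c^\alpha$ is a worst-case scenario for $X$, and*
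$$Z(X)=\max_{0\le j\le N}\big(\Phi_j(X)+\Psi_j(X)\big). \tag{3}$$

*Proof.* Take any scenario $c$. Lowering the costs on $X$ leaves Inc unchanged and does not increase Opt. Let $Y$ consist of the $p-|X|$ cheapest items outside $X$. Choose $\alpha\ge0$ with $c_i\le\alpha$ on $Y$ and $c_i\ge\alpha$ outside $X\cup Y$.

Passing to $c^\alpha$ raises costs only on $Y$, and $Y$ remains an optimal completion. So Inc grows by the total increase on $Y$, while Opt grows by at most that amount. This proves the first assertion.

Now let $c=c^\alpha$. The sum of the $p$ smallest entries of a nonnegative vector $d$ is $\int_0^\infty(p-r(\{d\le\tau\}))\,d\tau$. Likewise, an optimal completion of $X$ costs $\int_0^\infty(p-r(X\cup\{c\le\tau\}))\,d\tau$. Hence the regret equals
$$\sum_{i\in X}(C_i-m_i)+\int_0^\infty\Big(|X\setminus\{m\le\tau\}|+r(\{\hat c\le\tau\})-r(X\cup\{c\le\tau\})\Big)d\tau.$$
For $\tau<\alpha$ we have $\{\hat c\le\tau\}=S_1(\tau)$ and $X\cup\{c\le\tau\}=S_2(\tau)$, so the integrand is $\mu_X(\tau)$. For $\tau\ge\alpha$ we have $\{c\le\tau\}=\{\underline c\le\tau\}$, so the integrand is $\nu_X(\tau)$. The regret is thus linear in $\alpha$ on each $[\tau_j,\tau_{j+1}]$ and constant after $\tau_N$, which gives (3). ∎

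### 4.2 Computational complexity

**Theorem 4.** *TStR Selection is strongly NP-complete. Hence it has no FPTAS unless P = NP.*

*Proof.* Membership in NP follows from (3). Consider the strongly NP-complete Numerical 3-Dimensional Matching problem [7]. We are given positive integers $a_j,b_j,d_j<B$, $j\in[k]$, with total sum $kB$. We ask whether they can be split into $k$ triples of sum $B$, each containing one number from each list.

We describe an item by the triple $z=(l,C,u)$ of its lower bound, first-stage cost and upper bound. All items will satisfy $l\le C\le u$. Adding a common constant to all costs changes no regret, so we may use negative costs and shift them at the end. Define
$$f_z(\alpha)=C-\min\{\alpha,l\},\qquad g_z(\alpha)=\min\{\alpha,u\}-\min\{\alpha,C\},\qquad \omega_z=f_z-g_z.$$
The functions $f_z$ and $g_z$ are nonnegative. If $l<C<u$, then $\omega_z$ has slopes in $\{-1,0\}$, and its slope jumps by $+1,-1,+1$ at $l,C,u$, respectively. For $0\le l\le C\le u\le1$, direct integration gives
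$$\int_0^1\omega_z(\alpha)\,d\alpha=\tfrac12\big(2+(1-l)^2+(1-u)^2-(2-C)^2\big). \tag{4}$$

We encode the numbers so that this integral vanishes for triples of sum $B$. Let $D=2^{15}B^2k^3$ and
$$\lambda_1(a)=1-\sqrt{1-\tfrac a{4B}},\qquad \lambda_2(b)=2-\sqrt{3+\tfrac b{4B}},\qquad \lambda_3(d)=1-\sqrt{\tfrac{B-d}{4B}},$$
$$z(a,b,d)=\big(\lfloor D\lambda_1(a)\rfloor,\lfloor D\lambda_2(b)\rfloor,\lfloor D\lambda_3(d)\rfloor\big).$$
These integers are computable in polynomial time.

On $[0,B]$, the ranges of $\lambda_1,\lambda_2,\lambda_3$ are $[0,1-\sqrt3/2]$, $[2-\sqrt{13}/2,\,2-\sqrt3]$ and $[1/2,1]$. The gaps between these ranges exceed $1/16$, and each $\lambda_h$ is monotone with derivative of absolute value at least $1/(16B)$. Call $0$, $D$ and the numbers $\lfloor D\lambda_h(v)\rfloor$, for $h\in[3]$ and $v\in[B-1]$, the *grid points*. They are pairwise at distance at least $D/(16B)-1\ge D/(32B)$.

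Rounding changes $\omega_z$ by at most $4$ at each point. Scaling (4) therefore yields
$$\left|\int_0^D\omega_{z(a,b,d)}(\alpha)\,d\alpha-\frac{D^2(B-a-b-d)}{8B}\right|\le4D. \tag{5}$$

Create a *main item* $z(a_h,b_i,d_j)$ for every $(h,i,j)\in[k]^3$ with $a_h+b_i+d_j=B$. Put
$$\omega^*=\sum_{j\in[k]}\omega_{z(a_j,b_j,d_j)},\qquad F=\omega^*+\sum_{z\text{ main}}g_z,$$
$$R=k^3D+F(0),\qquad M=R+D+1.$$
For $j\in[D]$, the function $F$ has an integer slope $s_j\in[-k,k^3]$ on $[j-1,j]$. Add $k^3$ *early items* $(D,D,M)$. For each $j\in[D]$, add $k^3-s_j$ *late items* $(-M,j-1,j)$.

Call all items created so far *regular*, and let $p$ be their number. Finally, add $p$ *dummy items* $(0,M,M)$. The number of items and all costs are polynomial in $k$ and $B$. We prove three claims.

1. *If $X$ contains no dummy item, then $Z(X)=\max_{\alpha\in[0,M]}G_X(\alpha)$, where*
   $$G_X=\sum_{z\in X}f_z+\sum_{z\notin X,\ z\text{ regular}}g_z.$$

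   By Lemma 2 it suffices to consider scenarios in which all dummy items have a common cost $\alpha\in[0,M]$. There are $p$ regular and $p$ dummy items, so under such a scenario
   $$\mathrm{Inc}(X,c)=C(X)+\sum_{i\notin X,\ i\text{ regular}}\min\{c_i,\alpha\},\qquad \mathrm{Opt}(c)=\sum_{i\text{ regular}}\min\{C_i,c_i,\alpha\}.$$
   The difference is largest for lower bounds on $X$ and upper bounds on the other regular items. It then equals $G_X(\alpha)$.

2. *$Z^*\le R$ if and only if some set $J$ of main items satisfies $\Delta_J:=\sum_{z\in J}\omega_z-\omega^*\le0$ on $[0,D]$.*

   If $X$ contains a dummy or late item $i$, its regret under $\underline c$ is at least $C_i-\underline c_i\ge M>R$. If $X$ contains no such item but omits an early item, then $G_X(M)\ge M-D>R$.

   So let $X$ consist of all early items and a set $J$ of main items. Then $G_X$ is constant on $[D,M]$. For $\alpha\in[0,D]$, the early items contribute $k^3(D-\alpha)$, the late items contribute $k^3\alpha-F(\alpha)+F(0)$, and the main items contribute $F(\alpha)+\Delta_J(\alpha)$. Hence $G_X(\alpha)=R+\Delta_J(\alpha)$.

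3. *Such a set $J$ exists if and only if the matching instance has a solution.*

   The function $\omega_z$ is a sum of three terms, each depending on one coordinate of $z$. So the items of a matching give $\Delta_J=0$.

   Conversely, suppose that $\Delta_J\le0$ on $[0,D]$. Each main item comes from a triple of sum $B$, and the three lists have total sum $kB$. By (5),
   $$\int_0^D\Delta_J(\alpha)\,d\alpha\ge-4D(|J|+k)\ge-8k^3D.$$
   Between consecutive grid points, $\Delta_J$ is linear with an integer slope. If one of these slopes were nonzero, then $\Delta_J\le0$ would imply
   $$\int_0^D\Delta_J(\alpha)\,d\alpha\le-\frac12\Big(\frac D{32B}\Big)^2=-16k^3D,$$
   a contradiction. Hence all slopes, and so all slope jumps, are zero.

   Up to sign, the jump at $\lfloor D\lambda_h(v)\rfloor$ is the number of items of $J$ whose original triple has $h$th entry $v$, minus the multiplicity of $v$ in the $h$th list. Thus the triples of $J$ use every number with the correct multiplicity, and they form a solution.

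This proves strong NP-hardness. Maximum regrets are integers by Proposition 1 and are polynomially bounded in these instances, so an FPTAS would solve them exactly. ∎

### 4.3 Approximation scheme

**Theorem 5.** *TStR Selection admits a polynomial time approximation scheme.*

*Proof.* Fix $\varepsilon>0$ and a positive integer $q$ with $(1+1/q)^2\le1+\varepsilon$. Let $X^*$ be an optimal solution. We proceed in three steps.

1. *One can list polynomially many families $\mathcal B$, one of which contains $X^*$, such that all $\Phi_j$ and $\Psi_j$ are affine on each family.*

   Here "affine" refers to the characteristic vector of $X$. For $h\in[3]$, the size $|S_h(\tau_j)|$ is nondecreasing in $j$ and equals $n$ for $j=N$. It has the form $\kappa_{hj}+|X\cap T_{hj}|$, where the number $\kappa_{hj}$ and the set $T_{hj}$ do not depend on $X$.

   For a first-stage solution $X'$, let $j_h$ be the first index at which this size is at least $p$. Consider the sets $T_{h,j_h}$ and, if $j_h>0$, $T_{h,j_h-1}$. These at most six sets divide the items into at most $64$ *classes*. Let $\mathcal B$ consist of all sets having the same number of items as $X'$ in every class.

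   Every $X\in\mathcal B$ has $|X|=|X'|\le p$ and the same indices $j_h$ as $X'$. Hence, on $\mathcal B$, the value $r(S_h(\tau_j))$ equals $\kappa_{hj}+|X\cap T_{hj}|$ for $j<j_h$, and equals $p$ otherwise. This gives explicit affine expressions for $\Phi_j$ and $\Psi_j$.

   To list the families, enumerate $(j_1,j_2,j_3)$ and the class counts. Keep a choice if a set with these counts has at most $p$ items and has these indices.

2. *On the family containing $X^*$, the maximum in (3) can be replaced by a maximum of at most $q+1$ affine functions.*

   Partition $\{0,\dots,N\}$ into at most $q+1$ intervals. For an interval $I=\{j,\dots,j'\}$, put $h_I=\Phi_{j'}+\Psi_j$. By monotonicity and (3),
   $$Z(X)\le\max_I h_I(X)\qquad\text{for all }X\in\mathcal B. \tag{6}$$
   We enumerate all $O((N+1)^q)$ such partitions.

   If $Z^*>0$, one of them groups the indices by the value $\lfloor q\Phi_j(X^*)/Z^*\rfloor\in\{0,\dots,q\}$. For each interval of this partition,
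   $$h_I(X^*)\le\Phi_j(X^*)+Z^*/q+\Psi_j(X^*)\le(1+1/q)Z^*. \tag{7}$$
   If $Z^*=0$, then all $\Phi_j(X^*)$ and $\Psi_j(X^*)$ vanish, and (7) holds for every partition.

3. *The problem $\min_{X\in\mathcal B}\max_I h_I(X)$ can be approximated within $1+1/q$ in polynomial time.*

   Write one of the functions as $h(X)=\gamma_0+\sum_{i\in X}\gamma_i$. It is nonnegative on $\mathcal B$, but its coefficients may be negative. Let $X^0\in\mathcal B$ take the items with the smallest coefficients in each class. In each class choose a number separating the coefficients of the items inside $X^0$ from those outside it, and let $\theta_i$ be the number chosen for the class of $i$. Since the class counts are fixed,
   $$h(X)=h(X^0)+\sum_{i\in X\triangle X^0}|\gamma_i-\theta_i|\qquad\text{for }X\in\mathcal B. \tag{8}$$
   All terms in (8) are nonnegative.

   The members of $\mathcal B$ correspond to the source–sink paths of a layered network with $O(n^2)$ nodes. The items are processed class by class, a node records how many items of the current class have been taken, and an arc takes or omits the next item. By (8), each $h_I$ is a nonnegative length function on this network, with the constant placed on an initial arc.

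   For a fixed number of nonnegative length functions, finding a path that minimizes the largest length admits an FPTAS [1]. We apply it with accuracy $1/q$.

Run Step 3 for all families and partitions, evaluate each resulting set by (3), and return the best one. By (6) and (7), its maximum regret is at most $(1+1/q)^2Z^*\le(1+\varepsilon)Z^*$. ∎

## 5 Conclusions

We have replaced the weak NP-hardness of TStR Shortest Path by completeness results for both of its variants, in general and in acyclic networks. Unless P = NP, no analogue of the single-stage 2-approximation algorithm exists for TStR $\mathcal P$. By Corollary 2(a), neither shortest path variant has an exact MIP formulation constructible in polynomial time unless NP = coNP. For TStR Selection, the approximation scheme of Theorem 5 cannot be made fully polynomial unless P = NP.

Some questions remain. We do not know whether a good approximate solution can be found for $\mathcal X_P$ in acyclic networks, although Corollary 2(a) shows that the optimal value is hard to approximate there. Theorem 5 gives a better ratio than the factor 2 conjectured in [8] for a greedy heuristic, but it does not decide that conjecture. It is also open whether Theorem 5 extends to wider classes of matroids.

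## Appendix

The graph below is that of [6], with a condensed switch gadget. We include the argument so that all properties in Lemma 1 can be checked.

*Proof of Lemma 1.* Number the literal occurrences in $\varphi$ by $1,\dots,N$, and create nodes $a_0,\dots,a_N$ and $b_0,\dots,b_N$. For occurrence $j$, create a *switch* with six nodes $p_j^\sigma,q_j^\sigma,r_j^\sigma$, $\sigma\in\{0,1\}$. For both values of $\sigma$, add the arcs
$$a_j\to q_j^\sigma\to r_j^\sigma\to a_{j-1},\qquad b_{j-1}\to r_j^{1-\sigma}\to p_j^\sigma\to b_j,\qquad p_j^\sigma\to q_j^\sigma.$$
Call the last arc *passage $\sigma$* of the switch.

Starting at $b_N$, attach a chain of segments: first one per clause, then one per variable, with $\eta_1,\dots,\eta_k$ last. Each segment consists of parallel *routes* from its first node to its last node. A route is made of passages and new connecting arcs, as follows.

- A clause segment has one route for each of its literal occurrences. The route runs through passage 1 of the corresponding switch.
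- A variable segment has one route for each of its two literals $\ell$. The route starts with an arc $e_\ell$ to a new node $h_\ell$. It then runs through passage 0 of the switch of every occurrence of $\neg\ell$, and on to the last node of the segment.

Every passage belongs to exactly one route. Set $s_1=a_N$, $t_1=a_0$ and $s_2=b_0$, and let $t_2$ be the end of the chain. Properties (b) and (c) are immediate.

To prove (a), let $P_1,P_2$ be node-disjoint simple paths between the respective terminals. Suppose that $a_{j-1}\in P_1$ and $b_{j-1}\in P_2$, which holds for $j=1$. The path $P_1$ enters $a_{j-1}$ from some $r_j^\sigma$. Disjointness then forces the following, in this order:

1. $P_2$ goes from $b_{j-1}$ to $r_j^{1-\sigma}$ and then to $p_j^\sigma$.
2. $P_1$ enters $r_j^\sigma$ from $q_j^\sigma$.
3. $P_2$ goes from $p_j^\sigma$ to $b_j$, and $P_1$ enters $q_j^\sigma$ from $a_j$.

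By induction, this describes all of $P_1$ and the part of $P_2$ up to $b_N$. In each switch, only the two nodes of one passage remain unused. Hence $P_2$ cannot leave a route inside a switch, and it follows exactly one route in every segment. Its arcs $e_\ell$ define an assignment.

If $P_2$ crosses a clause segment through an occurrence of $\ell$, then passage 0 of that switch is blocked. So $P_2$ cannot take the route of $\neg\ell$, and it takes the route of $\ell$. Every clause is therefore satisfied.

Conversely, take a satisfying assignment. Lead both paths through the switches so that passage 1 stays unused for occurrences of true literals, and passage 0 stays unused for occurrences of false literals. Then $P_2$ can continue through a true occurrence in each clause, and through the route of the true literal of each variable. ∎
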